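# A harmonic mean law for minimax rates in partially linear additive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax rate exponent is determined for one additive component, for the linear coefficients and for the error variance of a partially linear additive model, for every Hölder smoothness of the components. The observations are independent, the additive predictors are scalar, and their joint density is unknown but bounded away from zero and infinity. Under moment and nondegeneracy conditions, the exponent is the harmonic mean of the two smallest nuisance smoothness indices, each doubled for the variance and capped at the oracle exponent. Thus a second rough component costs a power of the sample size, while further ones cost no additional power. The exponent is attained by spline-backfitted kernel smoothing of matched differences. The lower bound holds for Gaussian errors and nearly uniform designs, and answers a question of Shen, Gao, Witten and Han in the negative. If the two roughest components have the same smoothness $s<1/2$ and the marginal densities are Lipschitz, the minimax error of the coefficients is $n^{-s}\exp\{-\Theta(\sqrt{\log n\log\log n})\}$. Vector predictors are covered under one further condition.

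*Keywords:* Additive model; Dimensionality reduction; Matching; Minimax lower bound; Oracle efficiency; Spline; Variance estimation

## 1. Introduction

Since Stone (1985), the main argument for additive models has been that several components are no harder to handle than one. Its strongest form is oracle efficiency: each part of the model can be estimated as well as if the others were known, see Horowitz et al. (2006) and Wang and Yang (2007). Ma and Yang (2011) used spline-backfitted kernel (SBK) smoothing to obtain oracle efficient components and $\sqrt n$-consistent coefficients in the partially linear additive model

$$Y=c_0+\mathbf c^T\mathbf T+m_0(X_0)+\sum_{\alpha=1}^d m_\alpha(X_\alpha)+\varepsilon,\qquad Em_\alpha(X_\alpha)=0 .\tag{1}$$

Their components have Lipschitz derivatives, but their design conditions are weak. The joint density of the $X_\alpha$ need not be differentiable, and the dependence of $\mathbf T$ on the $X_\alpha$ is controlled by conditional moments. This raises the question of what accuracy such designs permit when the nuisance components have arbitrary smoothness.

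Several sufficient conditions for the oracle rate are known. Wahl (2014) showed that a component of Sobolev smoothness $s_0$ retains its $L^2$ rate if the nuisance smoothness exceeds $s_0/(2s_0+1)$. See van de Geer and Muro (2015) for penalized estimators, Donald and Newey (1994) and Yu et al. (2011) for linear coefficients, and Jirak et al. (2026) for asymptotic equivalence.

Below such thresholds, sharp rates are known mainly for nuisance functions without additive structure, see Robins et al. (2008, 2009), Kennedy et al. (2024) and Aronow and Lopatto (2026). There a random design is better than an equally spaced one, because it supplies unusually close pairs of observations. Shen et al. (2020, Section 4.2.2) proved that this gain persists for the error variance of an additive model with mutually independent predictors. They left the dependent case open.

We determine the exponent for three targets: $m_0(x_*)$ at an interior point $x_*$, the vector $\mathbf c$, and a constant error variance $\sigma^2$. The functions $m_1,\dots,m_d$, $d\ge1$, are nuisance components. The term $m_0$ is present only when it is the target, and $\mathbf T$ may be absent unless the target is $\mathbf c$. Let $X_\alpha\in[0,1]^{p_\alpha}$, let $m_\alpha$ have Hölder smoothness $\beta_\alpha>0$, and put $s_\alpha=\beta_\alpha/p_\alpha$. Order the nuisance components so that $s_1\le\dots\le s_d$, with $s_2=\infty$ if $d=1$. Each target has an oracle exponent $r$ and an order $\nu$:

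| Target | $r$ | $\nu$ |
|---|---|---|
| $m_0(x_*)$ | $s_0/(2s_0+1)$ | 1 |
| $\mathbf c$ | $1/2$ | 1 |
| $\sigma^2$ | $1/2$ | 2 |

Suppose the observations are i.i.d., the design density is bounded above and below, fourth conditional moments are bounded, and $\mathbf T$ has nondegenerate conditional covariance. For scalar predictors we prove that the minimax error is $n^{-\gamma+o(1)}$, where

$$\gamma=\frac{2}{\gamma_1^{-1}+\gamma_2^{-1}},\qquad \gamma_j=\min(\nu s_j,r),\quad j=1,2.\tag{2}$$

For vector predictors the lower bound always holds, and the upper bound holds if $\beta_1\le1$ or $\gamma_1=\gamma_2$.

Formula (2) separates three regimes. If $\nu s_1\ge r$, it gives the oracle exponent. If exactly one nuisance component is rough, meaning $\nu s_\alpha<r$, close pairs recover part of the loss. If two are rough, the exponent is strictly smaller than for either of them alone. This last regime is the main finding: for these targets an additive model is harder than each of its submodels with a single nuisance component.

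The main new tool is a lower bound construction. It transmits confounding along a chain of latent random fields, attached alternately to the two roughest predictors. When a graph of near neighbours in the sample can be dismantled in few rounds, the middle link of the chain drops out of the unnormalized mixture likelihood exactly. That link nevertheless changes the target.

Section 2 defines the estimators and states the theorems. Section 3 draws consequences. Appendix A contains the assumptions and all proofs.

## 2. The matched SBK estimators

Write $|\cdot|$ for the Euclidean norm and $\ell_n=\sqrt{\log n\log\log n}$. Let $\mathcal P$ be the class of laws satisfying Assumptions (A1)–(A5) in Appendix A. All statements in probability are uniform over the class considered. The minimax error for a target $\psi$ is

$$\mathcal R_n(\psi)=\inf\Big\{\epsilon>0:\ \inf_{\hat\psi}\sup_{P\in\mathcal P}P(|\hat\psi-\psi|>\epsilon)\le1/4\Big\}.$$

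Let $\mathcal S_\alpha(N)$ consist of the functions that are polynomials of degree less than $\beta_\alpha$ on each cube of a regular dyadic partition of $[0,1]^{p_\alpha}$. The partition is the finest one for which the dimension is at most $N$. These spline spaces are nested, and they approximate $m_\alpha$ uniformly with error $O(N^{-s_\alpha})$.

*Matching.* If $\gamma_1<\gamma_2$, divide $[0,1]^{p_1}$ into $K\asymp n^{\gamma/\gamma_1}$ congruent cubes. In each cube containing at least two of the $X_{i1}$, pair the two observations with the smallest indices, and put $\mathcal A=\{2,\dots,d\}$. If $\gamma_1=\gamma_2$, form disjoint pairs of consecutive observations and put $\mathcal A=\{1,\dots,d\}$. Let $M$ be the number of pairs. The symbol $\Delta$ denotes within-pair differences, stacked in $M$ rows.

*Spline step.* Let $\mathbf A$ be the projection onto the orthogonal complement of the vectors $\Delta g(X_\alpha)$, $g\in\mathcal S_\alpha(N)$, $\alpha\in\mathcal A$. Define $\mathbf A'$ in the same way, with the columns of $\Delta\mathbf T$ added to these vectors. With $N=M/(2d)$, set

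$$\hat{\mathbf c}=(\Delta\mathbf T^T\mathbf A\,\Delta\mathbf T)^{-1}\Delta\mathbf T^T\mathbf A\,\Delta Y,\qquad \hat\sigma^2=\frac{|\mathbf A'\Delta Y|^2}{2\operatorname{tr}\mathbf A'}.\tag{3}$$

*Kernel step.* To estimate $m_0(x_*)$, reserve half of the sample before matching. Split the pairs into two equal groups, let $M$ now be the size of each group, and take $N=M/\log^2M$.

On the first group, regress $\Delta Y$ on $\Delta\mathbf T$ and on the differences of functions in $\mathcal S_0(M^{1/(2s_0+1)})$ and $\mathcal S_\alpha(N)$, $\alpha\in\mathcal A$. This gives pilot estimators $\tilde{\mathbf c}$ and $\tilde m_0$, normalized by $\int\tilde m_0=0$.

Let $I$ be the cube containing $x_*$ in the partition used for $\tilde m_0$, and let $h$ be its side. Let $\mathbf u(x)$ be $1_I(x)$ times the vector of monomials in $(x-x_*)/h$ of degree less than $\beta_0$. On the second group put $\mathbf U=\Delta\mathbf u(X_0)$ and smooth the pseudo-responses:

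$$\hat{\boldsymbol\vartheta}=(\mathbf U^T\mathbf A\mathbf U)^{-1}\mathbf U^T\mathbf A\{\Delta Y-\Delta\mathbf T\tilde{\mathbf c}-\Delta\tilde m_0(X_0)\},\qquad \hat m_0(x_*)=\tilde m_0(x_*)+\hat\vartheta_0-\bar m .\tag{4}$$

Here $\hat\vartheta_0$ is the coefficient of the constant monomial, and $\bar m$ is the average of $\tilde m_0(X_{i0})$ over the reserved half. Any estimator that is undefined is set to zero.

The ingredients have precedents. Differencing is used by Yatchew (1997), close pairs by Robins et al. (2008), and series of dimension proportional to the sample size by Cattaneo et al. (2018). The passage from spline to kernel follows Wang and Yang (2007) and Ma and Yang (2011).

**Theorem 1.** *Under Assumptions (A1)–(A5), suppose that $\beta_1\le1$ or $\gamma_1=\gamma_2$. With $\gamma$ computed from (2) for the respective target,*

$$|\hat{\mathbf c}-\mathbf c|=O_p(n^{-\gamma}),\qquad \hat\sigma^2-\sigma^2=O_p(n^{-\gamma}),\qquad \hat m_0(x_*)-m_0(x_*)=O_p(n^{-\gamma}\log n).$$

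Matching at resolution $K$ leaves about $n^2/K$ pairs, and hence room for about $n^2/K$ spline coefficients. The resolutions for the two roughest components therefore have product $n^2$, which explains the harmonic mean. The next theorem shows that no method improves on this trade-off by a power of $n$.

**Theorem 2.** *Under Assumptions (A1)–(A5), for each of the three targets there is $C<\infty$ such that, for all large $n$,*

$$\mathcal R_n(\psi)\ge n^{-\gamma}e^{-C\ell_n}.$$

*The bound holds even if the errors are Gaussian and independent of the predictors, and the design density is infinitely differentiable and within any prescribed positive uniform distance of 1. For $\mathbf c$ and $\sigma^2$ with $s_1=s_2$, each $X_\alpha$ may in addition be required to be exactly uniform.*

If $\gamma_1<\gamma_2$, then $s_1<1/2$. The condition in Theorem 1 is therefore automatic for scalar predictors.

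**Corollary 1.** *Under the conditions of Theorem 1, and in particular under (A1)–(A5) with scalar predictors of any smoothness, $\mathcal R_n(\psi)=n^{-\gamma+o(1)}$.*

The correction in Theorem 2 cannot in general be replaced by a power of $\log n$.

**Theorem 3.** *Under Assumptions (A1)–(A5), let $d\ge2$ and $s_1=s_2=s<1/2$. Let $\mathcal R_n'$ be the minimax error over the subclass in which each $X_\alpha$ has a Lipschitz density with constant $L$. There are $0<C_1<C_2<\infty$ such that, for all large $n$,*

$$n^{-s}e^{-C_2\ell_n}\le\mathcal R'_n(\mathbf c)\le n^{-s}e^{-C_1\ell_n}.$$

## 3. Applications

*Oracle efficiency.* By Corollary 1, the oracle exponent is attainable exactly when $\nu s_1\ge r$. For a twice differentiable component with scalar predictors, the case of Ma and Yang (2011), this reads $s_1\ge2/5$. Table 1 shows what happens below the threshold.

**Table 1.** Minimax exponents with equally smooth nuisance components.

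| Target | Nuisance components | Oracle | $d=1$ | $d\ge2$ |
|---|---|---|---|---|
| $m_0(x_*)$, $s_0=2$ | scalar, $\beta=1/5$ | $2/5$ | $4/15$ | $1/5$ |
| $\mathbf c$ | Lipschitz in three variables | $1/2$ | $2/5$ | $1/3$ |
| $\sigma^2$ | scalar, $\beta=1/8$ | $1/2$ | $1/3$ | $1/4$ |

*Variance estimation.* For mutually independent scalar predictors and common smoothness $s<1/4$, Shen et al. (2020) obtained the rate $n^{-4s/(4s+1)}$. Without independence, the rate for $d\ge2$ is $n^{-2s+o(1)}$, which is polynomially slower. This remains true with uniform marginals, Gaussian errors and a joint density arbitrarily close to 1.

*Interaction models.* Suppose the nuisance function is a sum of $\beta$-Hölder functions of all subsets of $p$ among at least $2p$ scalar predictors, and that (A2)–(A5) hold. The exponent for $\mathbf c$ and $\sigma^2$ is then $\min(\nu\beta/p,1/2)$, for every $\beta>0$. Theorem 2 applies to two disjoint subsets. The proof of Theorem 1 with consecutive pairs needs only a space of dimension at most $M/2$ with approximation error $O(M^{-\beta/p})$, so it applies unchanged.

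*Scope.* The lower bounds extend to any class of mixing processes that contains the i.i.d. laws. The upper bounds are proved for independent data and known smoothness. The condition in Theorem 1 cannot be dropped for vector predictors: for $d=1$, $\beta_1>1$ and $p_1>4\beta_1$, Aronow and Lopatto (2026) found the smaller variance exponent $2(\beta_1+1)/(p_1+4)$.

## Appendix A

Let $\mathbf X$ collect all the $X_\alpha$, and let $d_T$ be the dimension of $\mathbf T$. Fix $\kappa>1$ and $L\ge2(d_T+2)^2$. The assumptions are as follows.

**(A1)** $|c_0|+|\mathbf c|\le L$. The derivatives of $m_\alpha$ of orders $0,\dots,\lceil\beta_\alpha\rceil-1$ are bounded by $L$. Those of the highest order are Hölder continuous with exponent $\beta_\alpha-\lceil\beta_\alpha\rceil+1$ and constant $L$.

**(A2)** The $n$ observations are i.i.d. from model (1).

**(A3)** $E(\varepsilon|\mathbf X,\mathbf T)=0$ and $E(\varepsilon^4|\mathbf X,\mathbf T)\le L$. When the target is $\sigma^2$, also $E(\varepsilon^2|\mathbf X,\mathbf T)=\sigma^2$.

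**(A4)** $\mathbf X$ has a density $f$ on the unit cube with $\kappa^{-1}\le f\le\kappa$.

**(A5)** $E(|\mathbf T|^4|\mathbf X)\le L$ and $\operatorname{cov}(\mathbf T|\mathbf X)\ge L^{-1}\mathbf I$.

Positive constants $c,C$ depend only on these fixed quantities and on $x_*$, and may change from line to line.

### A.1. Lemmas for the estimators

**Lemma A.1.** *Let $\mathbf A$ be a fixed orthogonal projection of order $M$. Let $(u_i,v_i)$, $1\le i\le M$, be independent pairs with $Eu_i^2\le a$, $Ev_i^2\le b$ and $Eu_i^2v_i^2\le e$. Then*

$$Eu^T\mathbf Av=(Eu)^T\mathbf A(Ev)+\sum_iA_{ii}\operatorname{cov}(u_i,v_i),\qquad \operatorname{var}(u^T\mathbf Av)\le CM(ab+e).$$

**Proof.** The mean is immediate. The diagonal part has variance at most $Me$. The off-diagonal part of $\mathbf A$ has operator norm at most 1 and squared Frobenius norm at most $M$. After centering $u$ and $v$, it yields two linear terms, each of variance at most $Mab$, and a bilinear term of variance at most $2Mab$. □

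Let $\mathcal F$ be generated by all the $X_{i1}$ if $\gamma_1<\gamma_2$, and be trivial otherwise. Given $\mathcal F$, the pairing is fixed and the observations are independent. The remaining additive predictors have conditional densities between $\kappa^{-2}$ and $\kappa^2$. Put $\eta=n^{-\gamma}$.

**Lemma A.2.** *Under the conditions of Theorem 1, $M^{-r}\le M^{-\gamma_2}\le C\eta$ with probability tending to 1. There are $g_\alpha\in\mathcal S_\alpha(N)$ such that*

$$\sum_{\alpha=1}^d\Delta m_\alpha=\sum_{\alpha\in\mathcal A}\Delta g_\alpha+\mathbf R,\qquad \max_i|R_i|^\nu\le C(\eta+N^{-\gamma_2}).$$

**Proof.** Every $\alpha\in\mathcal A$ has $\nu s_\alpha\ge\gamma_2$, which controls the spline errors. If $\gamma_1=\gamma_2$, then $M\asymp n$ and the proof is complete.

Otherwise $\gamma_1=\nu s_1$ and $\beta_1\le1$, so the entries of $\Delta m_1$ are $O(K^{-s_1})=O(\eta^{1/\nu})$. Since $K/n\to\infty$, each cube contains at least two observations with probability at least $cn^2/K^2$. These events are negatively correlated, because multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Chebyshev's inequality gives $M\ge cn^2/K\asymp n^{\gamma/\gamma_2}$ with probability tending to 1. □

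**Lemma A.3.** *Consider the pilot regression, with total dimension $O(M/\log^2M)$. Use Lebesgue-orthonormal bases of the splines with integral zero. Suppose a coefficient vector $\mathbf b_*$ reproduces the conditional mean of each response within $b$. On a design event of probability tending to 1, the least squares coefficients satisfy*

$$\tilde{\mathbf b}-\mathbf b_*=\boldsymbol\xi+\boldsymbol\zeta,\qquad|\boldsymbol\xi|\le Cb,$$

*where, given the design, $\boldsymbol\zeta$ has mean zero and covariance at most $CM^{-1}\mathbf I$. The same holds for $M$ undifferenced observations with an intercept.*

**Proof.** Work given $\mathcal F$. Let a coefficient vector $\mathbf v$ correspond to $\mathbf a^T\mathbf T+g(\mathbf X)$, where $g=\sum g_\alpha$. By (A5), the variance of this function is at least $|\mathbf a|^2/L$. Also $\operatorname{var}g\ge\kappa^{-2}\sum\int g_\alpha^2$ and $\operatorname{var}(\mathbf a^T\mathbf T)\le C|\mathbf a|^2$. The triangle inequality for standard deviations shows that the variance is at least $c|\mathbf v|^2$. This bounds from below the second moment of a within-pair difference. For undifferenced data the squared mean controls the intercept as well.

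Discard the rows involving an observation with $|\mathbf T|>\tau$. By (A5), this reduces each second moment by at most $C\tau^{-2}|\mathbf v|^2$. Take $\tau$ to be a large constant. The retained rows have squared norm $O(M/\log^2M)$.

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). If independent nonnegative definite matrices of order $D$ have norms at most $R$, and the mean of their sum has least eigenvalue $\mu$, then the sum has least eigenvalue below $\mu/2$ with probability at most $De^{-\mu/(8R)}$. Hence the Gram matrix is at least $cM\mathbf I$ with probability tending to 1. The assertions follow from the least squares formula and (A3). □

### A.2. The least favourable laws

Put $\rho=(\log n)^{-4}$, and let $\varphi,\Phi$ be the standard normal density and distribution function. We use a variable $V$ with reference law $\mu$ and a function $t=t(V)$, chosen according to the target.

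- For the coefficients, $V=T_1$, $\mu=N(0,1)$ and $t=V$.
- For the component, $V=X_0$, $\mu$ is uniform and $t(x)=\chi\{(x-x_*)/h\}-\chi\{(x-x^*)/h\}$. Here $\chi$ is smooth with compact support, $0\le\chi\le\chi(0)=1$, and $x^*\ne x_*$ is another interior point. We take $h$ so small that the two supports are disjoint, lie in the unit cube and have total volume at most $1/4$.

In both cases $t$ is symmetric with variance at most 1. All other coordinates of $\mathbf T$ are independent standard normal variables with coefficient zero, and we suppress them.

*The chain.* Let $1\le k\le\log n$, $\rho_1,\dots,\rho_k\in\{0,\rho\}$ and $\rho_{k+1}=\delta$. Let $e_0=t(V)$ with $V\sim\mu$, and let $e_1,\dots,e_{k+1}$ be standard normal, all independent. Define

$$z_j=e_j+\rho_je_{j-1},\quad1\le j\le k+1,\qquad y=z_{k+1},\qquad \mathbf z=(z_1,\dots,z_k).$$

Solving the recursion gives

$$y=\theta t+\delta\sum_{j=1}^ka_jz_j+e_{k+1},\qquad a_j=\prod_{i=j+1}^k(-\rho_i),\qquad\theta=\delta a_0.\tag{A.1}$$

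Note that $\sum_j|a_j|\le2$. Let $q_j$ be the density of $z_j$, let $p$ denote joint and conditional densities under the chain, and put

$$w(v,\mathbf z,y)=\frac{p(\mathbf z,y|v)}{\prod_{j=1}^kq_j(z_j)},\qquad W(\mathbf z)=\iint w\,d\mu\,dy=\frac{p(\mathbf z)}{\prod_{j=1}^kq_j(z_j)}.$$

The $z_j$ with odd $j$ are mutually independent, and so are those with even $j$. Consequently:

$$\text{integrating }W\text{ against }\textstyle\prod q_j\text{ over either the odd or the even coordinates gives }1.\tag{A.2}$$

*The fields.* Let $\alpha(j)=1$ for odd $j$ and $\alpha(j)=2$ for even $j$. For $1\le K_\alpha\le n^3$, put $b_\alpha=K_\alpha^{-1/p_\alpha}$. Choose a smooth $\phi_\alpha$ supported in $(-1,1)^{p_\alpha}$ with $\sum_{a\in\mathbb Z^{p_\alpha}}\phi_\alpha(u-a)^2\equiv1$. Such weights also appear in Aronow and Lopatto (2026). With independent standard normal $g_{ja}$ and $\alpha=\alpha(j)$, define for $\mathbf x=(x_1,\dots,x_d)$

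$$G_j(\mathbf x)=\sum_ag_{ja}\phi_\alpha(x_\alpha/b_\alpha-a),\qquad Z_j=F_j^{-1}\circ\Phi\circ G_j,$$

where $F_j$ is the distribution function of $q_j$. Each $Z_j(\mathbf x)$ has density $q_j$.

Call two points *$\alpha$-neighbours* if their $\alpha$-th predictors are at sup-distance less than $2b_\alpha$. Values of $Z_j$ at points that are not $\alpha(j)$-neighbours involve disjoint sets of the $g_{ja}$.

Given $\mathbf Z=(Z_1,\dots,Z_k)$, let $P_{\mathbf Z}$ be the law of $(X_1,\dots,X_d,V,Y)$ with density

$$w\{v,\mathbf Z(\mathbf x),y\}/\bar W,\qquad \bar W=\int W\{\mathbf Z(\mathbf x)\}\,d\mathbf x,\tag{A.3}$$

relative to $d\mathbf x\,\mu(dv)\,dy$. Let $\Omega_0$ be the event that all the $g_{ja}$ in use are at most $\log n$ in absolute value. There are polynomially many of them, so $P(\Omega_0)\to1$.

**Lemma A.4.** *There is a constant $C_0\ge2$ with the following property. Suppose that $|\delta|K_\alpha^{s_\alpha}\le(\log n)^{-C_0}$ for each $\alpha$ in use, and in the component case that $|\delta|\le h^{\beta_0}$. Then on $\Omega_0$, for large $n$:*

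*(i) $P_{\mathbf Z}\in\mathcal P$, with independent standard normal errors. Both $W\{\mathbf Z(\mathbf x)\}$ and the design density are smooth and uniformly $1+o(1)$.*

*(ii) In the coefficient case, the coefficient of $T_1$ is $\theta$. In the component case, $m_0(x_*)$ equals $\theta$ times a number in $[1/2,3/2]$.*

*(iii) In the coefficient case, omitting $T_1$ leaves an additive model satisfying (A1) and (A4). Its errors are independent Gaussian with variance $1+\tau^2\theta^2$, where $\tau^2\in[1/2,1]$ is nonrandom.*

**Proof.** On $\Omega_0$, $|Z_j|\le C\log n$, and the $\beta_\alpha$-Hölder norm of $Z_j$ is at most $K_\alpha^{s_\alpha}(\log n)^C$. This is clear when $q_j$ is Gaussian. Otherwise $j=1$ and $|t|\le1$. The map $Q=F_1^{-1}\circ\Phi$ then satisfies $|Q(g)-g|\le\rho$ and

$$Q'(g)=1/E_\mu\exp(-gu-u^2/2),\qquad u=Q(g)-g-\rho_1t.$$

Repeated differentiation bounds each derivative of $Q$ on $|g|\le C\log n$ by a power of $\log n$, which gives the same conclusion.

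For $|t|\le1$ and $|z_j|\le C\log n$, the recursion gives $|e_j-z_j|\le C\rho\log n$. Both $\varphi(e_j)/\varphi(z_j)$ and $q_j(z_j)/\varphi(z_j)$ are then $\exp\{O(\rho\log^2n)\}$. Since $p(\mathbf z|t)=\prod_{j\le k}\varphi(e_j)$ and $k\rho\log^2n\to0$, we get $p(\mathbf z|t)/\prod q_j(z_j)=1+o(1)$. This proves the density bounds in the component case.

For Gaussian $t$, write $e_j=e_j^0+\pi_jt$, where $\pi_j=\prod_{i\le j}(-\rho_i)$ and $e^0_j$ is linear in $\mathbf z$. Then

$$p(\mathbf z|t)=p(\mathbf z|0)\exp(-tS_1-t^2S_2/2),\qquad S_1=\sum_{j\le k}\pi_je_j^0,\quad S_2=\sum_{j\le k}\pi_j^2\le2\rho^2.$$

The absolute coefficients of the linear form $S_1$ sum to $O(\rho)$. Hence $p(\mathbf z)=p(\mathbf z|0)\{1+o(1)\}$. Moreover $t$ given $\mathbf z$ is $N(-\tau^2S_1,\tau^2)$, with $\tau^2=(1+S_2)^{-1}$. This gives the density bounds and (A5).

Under $P_{\mathbf Z}$, the law of $(V,Y)$ given $\mathbf x$ is its law under the chain given $\mathbf z=\mathbf Z(\mathbf x)$. Thus (A.1) is a representation of the form (1), after centering the components. The Hölder bounds give (A1), and integrating out $t$ gives (iii). In the component case, $m_0=\theta(t-Et)$ has Hölder norm $O(\rho)$, and $|Et|\le1/2$. □

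**Lemma A.5.** *Let $k\ge2$. Put $W_1(x_1)=\int W\{\mathbf Z(\mathbf x)\}dx_2$ and $W_2(x_2)=\int W\{\mathbf Z(\mathbf x)\}dx_1$. Then*

$$E(\bar W-1)^2\le\frac C{K_1K_2},\qquad E\int(W_1-1)^2\le\frac C{K_2},\qquad E\int(W_2-1)^2\le\frac C{K_1}.$$

**Proof.** Jensen's inequality gives $q_j\ge e^{-\rho^2/2}\varphi$. Also $\varphi(e_j)/\varphi(z_j)\le\exp\{\rho(e_j^2+e_{j-1}^2)\}$. By Jensen's inequality again,

$$EW\{\mathbf Z(\mathbf x)\}^2=\int\frac{p(\mathbf z)^2}{\prod q_j}\le E\frac{p(\mathbf z|V)}{\prod q_j(z_j)}\le e^{k\rho^2/2}E\exp\Big(2\rho\sum_{j=0}^ke_j^2\Big)\le C.$$

By (A.2), $W\{\mathbf Z(\mathbf x)\}-1$ and $W\{\mathbf Z(\mathbf x')\}-1$ are orthogonal unless $\mathbf x$ and $\mathbf x'$ are both 1-neighbours and 2-neighbours. Integration gives the three bounds. □

The next lemma uses peeling, a procedure familiar from cores of random hypergraphs (Molloy, 2005). Given $\mathbf x_1,\dots,\mathbf x_n$, let $D_0=\{1,\dots,n\}$. Obtain $D_l$ from $D_{l-1}$ by removing every index that has no other $\alpha(l)$-neighbour in $D_{l-1}$.

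**Lemma A.6.** *Let the points be i.i.d. with density at most 2. If $K_1K_2=\lambda n^2$ with $\lambda$ large, and $J$ is even, then*

$$P(D_J\ne\emptyset)\le n(C/\lambda)^{J/2}+C/\lambda.$$

**Proof.** If $i_J\in D_J$, there is a walk $i_J,\dots,i_0$ with $i_l\in D_l$, in which $i_l$ and $i_{l-1}$ are distinct $\alpha(l)$-neighbours. The expected number of alternating walks of length $J$ without a repeated index is at most $n^{J+1}(C/K_1)^{J/2}(C/K_2)^{J/2}$.

If an index repeats, take a shortest closed subwalk. If its length is even, it is a cycle whose edge types alternate. If its length is odd, its first and last edges have the same type. Deleting their common vertex then gives an alternating even cycle, provided the neighbour distances are doubled.

An alternating cycle on $2j$ vertices is a perfect matching of type 1 together with one of type 2. These constrain different predictors, so the expected number of such cycles is at most $(2n)^{2j}(C/K_1)^j(C/K_2)^j\le(C/\lambda)^j$. Sum over $j\ge1$. □

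The following identity is the central step.

**Lemma A.7.** *Let $k=2J+1$, and fix points $\mathbf x_1,\dots,\mathbf x_n$ with $D_J=\emptyset$. Then*

$$\Lambda=E_{\mathbf Z}\prod_{i=1}^nw\{v_i,\mathbf Z(\mathbf x_i),y_i\}$$

*is a probability density in $(v_i,y_i)_{i\le n}$ relative to $\prod\mu(dv_i)dy_i$. The law it defines does not depend on $\rho_{J+1}$.*

**Proof.** Regard $v_i$ as a variable $z_{i0}$ of level 0, and $y_i$ as a variable $z_{i,k+1}$ of level $k+1$. For $D\subset D_0$, let $Q_{j,D}$ be the law of $\{Z_j(\mathbf x_i)\}_{i\in D}$. Among the parameters $\rho_1,\dots,\rho_{k+1}$, it involves only $\rho_j$. Define the measure

$$\Gamma_D=\prod_{i\in D}\{w(v_i,\mathbf z_i,y_i)\,\mu(dv_i)\,dy_i\}\prod_{j=1}^kQ_{j,D}\{d(z_{ij})_{i\in D}\}.$$

Then $\Lambda$ is the density of the marginal of $\Gamma_{D_0}$ on levels $0$ and $k+1$, and $\Gamma_\emptyset$ is the unit mass. We construct $\Gamma_{D_0}$ by reversing the peeling.

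Consider the passage from $D_l$ to $D_{l-1}$, and call the indices in $D_{l-1}\setminus D_l$ new. Let $\mathcal J=\{1\le j\le k:\alpha(j)\ne\alpha(l)\}$. For the other levels $1\le j\le k$, a new index has no $\alpha(j)$-neighbour in $D_{l-1}$. So $Q_{j,D_{l-1}}$ is the product of $Q_{j,D_l}$ and one copy of $q_j$ for each new index. Multiplying the factor $w$ of a new index by these densities gives

$$p(\mathbf z_i,y_i|v_i)\Big/\prod_{j\in\mathcal J}q_j(z_{ij}).$$

The $z_j$, $j\in\mathcal J$, are independent under the chain. This ratio is therefore the conditional density of the remaining levels given them. It follows that $\Gamma_{D_{l-1}}$ arises from $\Gamma_{D_l}$ by two probability kernels:

(a) Independently for each $j\in\mathcal J$, draw the new variables of level $j$ from $Q_{j,D_{l-1}}$, conditionally on the old variables of that level.

(b) Independently for each new index, draw its remaining levels from the chain, conditionally on its levels in $\mathcal J$.

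In particular, $\Gamma_{D_0}$ is a probability measure.

Step (b) is local in the level. The pairs $(e_{j-1},e_j)$, $j\in\mathcal J$, are disjoint, where $V$ takes the place of $e_0$. Given $(z_j)_{j\in\mathcal J}$ they are independent, and the law of pair $j$ depends only on $z_j$ and $\rho_j$. Innovations belonging to no pair keep their original laws. Each remaining $z_j=e_j+\rho_je_{j-1}$ is computed from pairs $j-1$ and $j+1$, or from unpaired innovations. The variable $V$ belongs to pair 1 or is unpaired.

Realize all the draws as measurable functions of independent uniform seeds. Assign level $j$ to the parameter $\rho_j$ and to the seeds used for level $j$ in (a), for pair $j$, and for an unpaired $e_j$. A variable of level $j$ created in one round is then a function of seeds, parameters and old variables whose levels lie in $[j-1,j+1]$.

After $J$ rounds, the $v_i$ use only seeds and parameters of levels at most $J$. The $y_i$ use only those of levels at least $k+1-J=J+2$. Neither uses $\rho_{J+1}$. □

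We use the method of two fuzzy hypotheses (Tsybakov, 2009, Section 2.7.4) in the following form. Suppose that two priors on $\mathcal P$ give target values separated by at least $a$, and that their mixture laws for the sample are within total variation distance $1/4$. Then $\mathcal R_n\ge a/3$.

**Lemma A.8.** *If $\nu s_1<r\le\nu s_2$, then $\mathcal R_n(\psi)\ge\eta(\log n)^{-C}$.*

**Proof.** Here $\gamma_1=\nu s_1$ and $\gamma_2=r$. Put $K_1=\eta^{-1/\gamma_1}$. Then $n^2\eta^{1/r}/K_1=1$, and $K_1/n$ is a positive power of $n$.

For $\sigma^2$, take the uniform design and $\delta=\eta^{1/2}(\log n)^{-C_0}$. Compare $Y\sim N(0,1+\delta^2)$ with $Y=\delta G_1(\mathbf X)+N(0,1)$. Let $\boldsymbol\Sigma$ be the covariance matrix of the $G_1(\mathbf X_i)$ given the design. Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$, the Kullback–Leibler divergence of the second mixture from the first is at most

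$$\delta^4E\|\boldsymbol\Sigma-\mathbf I\|_F^2\le C\delta^4n^2/K_1\to0.$$

Conditioning on $\Omega_0$ changes the mixture by $o(1)$ and ensures (A1). The variances differ by $\delta^2$.

For the other targets, take $k=1$, $\rho_1=\rho$, $h^{\beta_0}=\eta$ in the component case, and the two values $\delta=\pm\eta(\log n)^{-C_0}$. Then $\eta^2\mu(t\ne0)\le C\eta^{1/r}$.

Now $W\equiv1$, so under the unconditioned prior $(X_1,\dots,X_d)$ is uniform and independent of the field. Given these predictors, the connected clusters of the 1-neighbour graph are independent, and each single observation follows the chain. The joint law of the $V_i$ and the field does not depend on $\delta$.

The conditional law of the responses in a cluster, given its $V_i$, is the same for both signs of $\delta$ in two cases. The first is a singleton, because $e_1$ is symmetric and independent of $V$. The second is a cluster with all $t_i=0$. Its field values then have a symmetric conditional law, because the prior is symmetric and $\varphi/q_1$ is even. For any other cluster, convexity bounds the conditional divergence by the conditional mean of $2\delta^2\sum e_{i1}^2$, summed over the cluster.

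A cluster of size greater than $j$ exists with probability at most $C_jn(n/K_1)^j$, which tends to zero for a large fixed $j$. Let $N_*$ count the nonisolated observations with $t_i\ne0$, so that $EN_*\le Cn^2\mu(t\ne0)/K_1$. On the designs without large clusters, the expected divergence is at most

$$2j\delta^2E\big(N_*\max_ie_{i1}^2\big)\le C\delta^2(\log n)^2n^2\mu(t\ne0)/K_1+o(1)\to0.$$

Here we split according to whether $\max_i|e_{i1}|\le\log n$, each $e_{i1}$ being standard normal. Pinsker's inequality and conditioning on $\Omega_0$ show that the mixtures merge in total variation. By Lemma A.4, the targets are separated by at least $|\delta|\rho$. □

### A.3. Lemmas for the refined upper bound

The estimator for Theorem 3 approximates an inverse Gram matrix by a polynomial and estimates its terms by $U$-statistics, as in Robins et al. (2008) and Kong and Valiant (2018). The polynomial is chosen from the data. This exploits the mechanism behind superlinear convergence of conjugate gradients (Winther, 1980).

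Split the sample in half. Since the marginal densities $f_\alpha$ are Lipschitz, histograms with about $\sqrt n$ cubes from the first half give densities $\tilde f_\alpha$ with $\|f_\alpha/\tilde f_\alpha-1\|_\infty\le1/\log n$, with probability tending to 1. We work on this event and regard the first half as fixed.

Let $\lambda=e^{\ell_n}$ and $K=\lambda n$. Let $\mathbf B$ be the vector consisting of $1$, $\mathbf T$ and, for each $\alpha$, an $L^2(\tilde f_\alpha)$-orthonormal basis of the part of $\mathcal S_\alpha(K)$ orthogonal to the constants. Put $\mathbf G=E\mathbf B\mathbf B^T$. As in Lemma A.3, $c\mathbf I\le\mathbf G\le C\mathbf I$. Let $\mathbf e$ be the coordinate vector with $\mathbf e^T\mathbf B=T_l$, for a fixed $l$.

**Lemma A.9.** *There is a constant $C_*$ with the following property. For $1\le k\le\log n$, some polynomial $\pi$ of degree at most $2k$ has $\pi(0)=1$, absolute coefficients summing to at most $C_*^k$, and $\|\pi(\mathbf G)\|\le(C/\sqrt k)^k$.*

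**Proof.** The diagonal spline blocks of $\mathbf G-\mathbf I$ have operator norm at most $1/\log n$. The block for $\alpha\ne\alpha'$ consists of Fourier coefficients of the bounded function $f_{\alpha\alpha'}/(\tilde f_\alpha\tilde f_{\alpha'})$, where $f_{\alpha\alpha'}$ is the density of $(X_\alpha,X_{\alpha'})$. Its Frobenius norm is bounded, by Bessel's inequality. The rows and columns for $1$ and $\mathbf T$ have bounded norms.

By Weyl's inequality, at most $k$ eigenvalues $\omega_i$ of $\mathbf G$ differ from 1 by more than $C/\sqrt k$. Take $\pi(x)=(1-x)^k\prod_i(1-x/\omega_i)$, with the product over these eigenvalues. □

**Lemma A.10.** *Let $S$ be a function of one observation with $E(1+|\mathbf T|^2)S^2\le C$. For $1\le j\le n/4$, let $U_j(S)$ be the average of*

$$\mathbf e^T\mathbf B_{i_1}\mathbf B_{i_1}^T\cdots\mathbf B_{i_{j-1}}\mathbf B_{i_{j-1}}^T\mathbf B_{i_j}S_{i_j}$$

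*over distinct indices in the second half. Then $U_j(S)$ has mean $\mathbf e^T\mathbf G^{j-1}E\mathbf BS$ and standard deviation at most $n^{-1/2}(Cj\lambda)^{j/2}$.*

**Proof.** The mean follows from independence. For two observations, locality of the splines gives

$$|\mathbf B^T\mathbf B'|\le C+|\mathbf T||\mathbf T'|+CK\sum_\alpha1\{X_\alpha,X'_\alpha\text{ lie in the same cube}\}.$$

By induction and (A5), $|\mathbf B^T\mathbf G^a\mathbf e|\le C^a(1+|\mathbf T|)$ for integers $a\ge0$. For every fixed $\mathbf v$ we also have

$$E(1+|\mathbf T|^2)(\mathbf B^T\mathbf v)^2\le C|\mathbf v|^2,\qquad E|\mathbf B\mathbf B^T\mathbf v|^2\le CK|\mathbf v|^2,\qquad E|\mathbf BS|^2\le CK,\qquad|E\mathbf BS|\le C.$$

Take the conditional expectation of the kernel given $m\ge1$ of its arguments, and integrate its square from left to right. The leftmost retained argument costs no factor $K$, by the bound on $\mathbf B^T\mathbf G^a\mathbf e$. Every other retained argument costs at most $CK$, and every averaged argument costs at most $C$. The second moment is thus at most $C^jK^{m-1}$.

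The same bound holds for the corresponding Hoeffding component. Its average over the sample has variance at most $C^jK^{m-1}/\binom{\lfloor n/2\rfloor}{m}\le n^{-1}(Cj\lambda)^j$. Sum the standard deviations of the $2^j-1$ components. □

### A.4. Proofs of the theorems

**Proof of Theorem 1.** Work on the event in Lemma A.2.

*Coefficients and variance.* Here $\operatorname{tr}\mathbf A\ge M/2$ and $\max|R_i|^\nu\le C\eta$. Given all the $\mathbf X_i$, Lemma A.1 and (A5) show that $\Delta\mathbf T^T\mathbf A\Delta\mathbf T$ has mean at least $(M/L)\mathbf I$ and entries of variance $O(M)$. Its least eigenvalue therefore exceeds $cM$ with probability tending to 1. Hence

$$|\hat{\mathbf c}-\mathbf c|\le CM^{-1/2}|\mathbf R|+O_p(M^{-1/2})=O_p(\eta).$$

Given all predictors, $|\mathbf A'\Delta Y|^2=|\mathbf A'(\mathbf R+\Delta\varepsilon)|^2$ has mean $|\mathbf A'\mathbf R|^2+2\sigma^2\operatorname{tr}\mathbf A'$ and variance $O(M)$, by Lemma A.1. Thus $\hat\sigma^2-\sigma^2=O_p(\max R_i^2+M^{-1/2})=O_p(\eta)$.

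*Component.* Put $H=h^{p_0}$ and $\epsilon=\eta\log n$. Then $h^{\beta_0}\asymp(MH)^{-1/2}\asymp M^{-r}\le C\eta$. Since $\gamma_2<1/2$, also $\max|R_i|\le C\epsilon$. The space for $\tilde m_0$ has dimension $O(1/H)$. So Lemma A.3 gives, for $g=m_0-\int m_0-\tilde m_0$,

$$\|g\|_{L^2}+|\tilde{\mathbf c}-\mathbf c|=O_p(\epsilon).$$

Condition on $\mathcal F$ and the first group. It suffices to treat the event that the left side is at most an arbitrary fixed multiple of $\epsilon$, on which the constants below may depend.

Let $\boldsymbol\vartheta^T\mathbf u$ be the Taylor polynomial of $g$ on $I$ at $x_*$, and put $g^\circ=g-\boldsymbol\vartheta^T\mathbf u$. Since $\tilde m_0$ is a polynomial on $I$, we have $\sup_I|g^\circ|\le C\epsilon$. Hence also $\|g^\circ\|_{L^2}\le C\epsilon$. Up to a vector annihilated by $\mathbf A$, the pseudo-response in (4) equals

$$\mathbf U\boldsymbol\vartheta+\mathbf D+\Delta\varepsilon,\qquad\mathbf D=\Delta g^\circ(X_0)+\Delta\mathbf T(\mathbf c-\tilde{\mathbf c})+\mathbf R.$$

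Condition also on all nuisance predictors, so that $\mathbf A$ is fixed. The conditional densities of $X_0$ lie in $[\kappa^{-2},\kappa^2]$. The rows $U_i$ are bounded, and they vanish unless one member of the pair has $X_0\in I$. We have $ED_i^2\le C\epsilon^2$, and this remains true conditionally on either member having $X_0\in I$. Therefore

$$E|U_i|\le CH,\quad\operatorname{cov}(U_i)\ge cH\mathbf I,\quad E|U_i||D_i|\le CH\epsilon,\quad E|U_i|^2D_i^2\le CH\epsilon^2.$$

As $MH\to\infty$, Lemma A.1 gives $\mathbf U^T\mathbf A\mathbf U\ge cMH\,\mathbf I$ with probability tending to 1, and $|\mathbf U^T\mathbf A\mathbf D|=O_p(MH\epsilon)$. The contribution of $\Delta\varepsilon$ to $\hat{\boldsymbol\vartheta}$ has conditional mean zero and covariance at most $C(\mathbf U^T\mathbf A\mathbf U)^{-1}$. Thus $\hat\vartheta_0=g(x_*)+O_p(\epsilon)$.

Finally, $Em_0(X_0)=0$ and independence of the reserved half give $\bar m=-\int m_0+O_p(n^{-1/2}+\epsilon)$. Substitution in (4) completes the proof. □

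**Proof of Theorem 2.** If $\nu s_1\ge r$, then $\gamma=r$ and two-point arguments suffice. Take the uniform design, independent standard normal $\mathbf T$ and $\varepsilon$, and zero regression function. Change a coefficient or the variance by $an^{-1/2}$, or take $m_0=ah^{\beta_0}t$ with $h=n^{-1/(2\beta_0+p_0)}$. The divergence is $O(a^2)$, so a small $a$ gives $\mathcal R_n\ge cn^{-r}$.

The case $\nu s_1<r\le\nu s_2$ is Lemma A.8.

It remains to treat $\nu s_2<r$. Then $\gamma=\nu\bar s$, with $\bar s=2/(s_1^{-1}+s_2^{-1})$. Choose

$$\lambda=e^{\ell_n},\qquad J=2\lceil2\log n/\ell_n\rceil,\qquad k=2J+1,$$

$$\eta_*=(\lambda n^2)^{-\bar s/2},\qquad K_\alpha=\eta_*^{-1/s_\alpha},\qquad\delta=\eta_*(\log n)^{-C_0},$$

and let $h$ be a small constant. Then $K_1K_2=\lambda n^2$. Put $\rho_j=\rho$ for all $j\le k$ other than $J+1$. Take $\rho_{J+1}=0$ under hypothesis 0 and $\rho_{J+1}=\rho$ under hypothesis 1. Under hypothesis 0, $\theta=0$. Under hypothesis 1, since $k\log(1/\rho)=O(\ell_n)$,

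$$|\theta|=\delta\rho^k\ge n^{-\bar s}e^{-C\ell_n}.\tag{A.4}$$

Under each hypothesis, condition the fields on

$$\Omega=\Omega_0\cap\{n|\bar W-1|\le\lambda^{-1/4}\}.$$

By Lemma A.5, $P(\Omega)\to1$, and on $\Omega$ we have $\bar W^n\to1$ uniformly. By Lemma A.4, both priors are supported on $\mathcal P$. By (A.3), the mixture density $\bar p_j$ of the sample under hypothesis $j$ is at most $(1+\epsilon_n)\Lambda_j$. Here $\epsilon_n\to0$ is nonrandom, and $\Lambda_j$ is the unconditioned expectation in Lemma A.7.

Let $\mathcal E=\{D_J=\emptyset\}$. Lemma A.7 shows that $\Lambda_0=\Lambda_1=\Lambda$ almost everywhere on $\mathcal E$, and that $\int_{\mathcal E}\Lambda\le1$. Lemma A.6, applied to each $P_{\mathbf Z}$, shows that $\int_{\mathcal E}\bar p_j\to1$. Therefore

$$\int_{\mathcal E}|(1+\epsilon_n)\Lambda-\bar p_j|=(1+\epsilon_n)\int_{\mathcal E}\Lambda-\int_{\mathcal E}\bar p_j\to0,\qquad j=0,1.$$

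So the two mixtures merge in total variation.

Lemma A.4(ii) and (A.4) now give the result for $\mathbf c$ and $m_0(x_*)$. For $\sigma^2$, use the coefficient construction and discard $T_1$, replacing it by an independent standard normal variable if the model has a linear part. This cannot increase total variation. By Lemma A.4(iii), the two variances differ by at least $\theta^2/2\ge n^{-2\bar s}e^{-C\ell_n}$.

For the last assertion, let $s_1=s_2$, so that $K_1=K_2=n\sqrt\lambda$. By Lemma A.5, we may add to $\Omega$ the conditions $n\int(W_\alpha-1)^2\le\lambda^{-1/4}$, $\alpha=1,2$. In the coefficient construction, keep the law of $(\mathbf T,Y)$ given $\mathbf X$ and replace the design density $W/\bar W$ by

$$f^\circ=W-W_1-W_2+\bar W+1.$$

This function is smooth, is uniformly $1+o(1)$, and has uniform marginals. On $\Omega$, $n\int(f^\circ-W/\bar W)^2\to0$ uniformly. The laws of the sample therefore change by $o(1)$ in Hellinger distance. The components are recentered, and $\mathbf c$ and $\sigma^2$ are unchanged. □

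**Proof of Theorem 3.** The lower bound is contained in Theorem 2. For the upper bound, use the notation of Section A.3.

There is a vector $\mathbf b_*$ with $\mathbf e^T\mathbf b_*=c_l$ such that $\mathbf B^T\mathbf b_*$ is uniformly within $CK^{-s}$ of the regression function. On the first half, fit model (1) by least squares with the spaces $\mathcal S_\alpha(N)$, $N=n/\log^2n$. By nestedness, the fit can be written as $\mathbf B^T\tilde{\mathbf b}$.

The change of basis has bounded norm, so Lemma A.3 gives $\tilde{\mathbf b}-\mathbf b_*=\boldsymbol\xi+\boldsymbol\zeta$ with $|\boldsymbol\xi|\le CN^{-s}$. The conditional covariance of $\boldsymbol\zeta$ is at most $Cn^{-1}\mathbf I$ and has rank $O(N)$. In particular $|\tilde{\mathbf b}-\mathbf b_*|\le1$ with probability tending to 1. Lemma A.10 then applies both to $S=Y-\mathbf B^T\tilde{\mathbf b}$ and to $T_l$. The vector $\mathbf v=\mathbf G^{-1}E\mathbf BS$ satisfies

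$$c_l=\mathbf e^T\tilde{\mathbf b}+\mathbf e^T\mathbf v+O(K^{-s}),\qquad|\mathbf v+\boldsymbol\zeta|\le CN^{-s}.\tag{A.5}$$

Fix $0<a<(1/2-s)/5$, and let $k=\lfloor a\log n/\ell_n\rfloor$. Let $\Pi$ be the set of polynomials $\pi(x)=\sum_{j=0}^{2k}\pi_jx^j$ with $\pi_0=1$ and $\sum|\pi_j|\le C_*^k$. With $U_0=1$, choose $\hat\pi\in\Pi$ to minimize

$$\sum_{i,j}\pi_i\pi_jU_{i+j}(T_l),$$

which is an unbiased estimator of $|\pi(\mathbf G)\mathbf e|^2$. Define

$$\check c_l=\mathbf e^T\tilde{\mathbf b}-\sum_{j=1}^{2k}\hat\pi_jU_j(S).$$

Since $\lambda^{4k}\le n^{4a}$, Lemma A.10 shows that $C_*^{2k}$ times the largest error among these $U$-statistics is $O_p(n^{-1/2+5a})$. By Lemma A.9 and $k\log k\asymp\ell_n$,

$$|\hat\pi(\mathbf G)\mathbf e|^2\le(C/\sqrt k)^{2k}+O_p(n^{-1/2+5a})=O_p(e^{-2c\ell_n}).$$

As $U_j(S)$ has mean $\mathbf e^T\mathbf G^j\mathbf v$, relation (A.5) gives

$$\check c_l-c_l=-\mathbf e^T\hat\pi(\mathbf G)\mathbf v+O_p(K^{-s}+n^{-1/2+5a}).$$

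The polynomial $\hat\pi$ depends only on predictors. Given all predictors, $\mathbf e^T\hat\pi(\mathbf G)\boldsymbol\zeta$ therefore has mean zero and variance at most $Cn^{-1}|\hat\pi(\mathbf G)\mathbf e|^2$. It follows that

$$\check c_l-c_l=O_p\big\{e^{-c\ell_n}(N^{-s}+n^{-1/2})+K^{-s}+n^{-1/2+5a}\big\}=o_p(n^{-s}e^{-C_1\ell_n})$$

for a sufficiently small $C_1>0$. Apply this to each coordinate $l$. □
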